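# Optimal SGD under Stale Synchronous Parallelism for Every Distribution of Gradient Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Ho et al. proved that SGD with $P$ workers and staleness $s$ has average regret $O(L\sqrt{(s+1)P/T})$ on $T$ convex $L$-Lipschitz losses. We remove the Lipschitz assumption and find the optimal dependence on staleness. When gradient norms have only a moment of order $\alpha\in(1,2]$, and $s<T/P$, the minimax average regret has order
$$T^{1/\alpha-1}+(s+1)^{1/\alpha-1/2}\sqrt{P/T}.$$
More generally, we determine the minimax regret, up to universal constants, for every distribution of gradient norms with a finite mean. One algorithm attains it without knowing the distribution. The rate can be polynomially smaller than that of both delayed-gradient methods and non-communicating workers. The method uses clipped gradients to move each worker's own view and unclipped gradients to move the shared parameter. We also prove convergence of a single model on arbitrarily partitioned data, at a rate optimal up to $O(\sqrt{\log 2P})$.

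## 1 Introduction

Large learning problems strain a distributed optimizer in two ways: 1) updates take time to travel between machines, and 2) their sizes are uneven, so a few examples can carry much of the signal. The Stale Synchronous Parallel (SSP) model of Ho et al. [1] addresses the first difficulty by allowing reads to be $s$ clocks out of date. For convex $L$-Lipschitz losses on a domain of diameter $\sqrt2F$, their main theorem bounds the average regret of SGD by
$$4FL\sqrt{2(s+1)P/T}.\tag{1}$$

Theory for nonsmooth losses has since followed two routes. (1) Share every gradient and pay for its delay [4, 5, 6], which keeps the factor $\sqrt{s+1}$ in the worst case. (2) Ignore late information and let workers learn separately [7, 8]. With bounded gradients, the second route already gives regret of order $\sqrt{P/T}$. It loses much more when large gradients are rare, because each worker sees too few of them.

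We want a method that (1) reacts at once to ordinary gradients, (2) pools the rare large ones, and (3) needs no bound on their size. Our method, *SplitSSP*, writes raw gradients to the server. Between reads, each worker moves a private view using clipped gradients. No part of a gradient is discarded, so the clipping threshold can depend on the staleness window rather than the length of the run.

Our analysis shows that this split is optimal. The table gives orders of average regret under an $\alpha$-th moment bound, with $K=s+1\le T/P$. Its last column takes $\alpha=4/3$ and $P=K=T^{1/3}$. The middle rows combine the two routes above with standard heavy-tail estimates [9, 10].

| Method | Average regret | Example |
|---|---|---|
| Ho et al. [1], bounded gradients only | $\sqrt{KP/T}$ | not covered |
| Delayed minibatches | $T^{1/\alpha-1}+\sqrt{KP/T}$ | $T^{-1/6}$ |
| Isolated workers | $(P/T)^{1-1/\alpha}$ | $T^{-1/6}$ |
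| SplitSSP, with matching lower bound | $T^{1/\alpha-1}+K^{1/\alpha-1/2}\sqrt{P/T}$ | $T^{-1/4}$ |

## 2 Stale Synchronous Parallel Model with Unbounded Gradients

There are $P$ workers, each running for $C$ clocks. Put $T=PC$, and index worker $p$ at clock $c$ by $t=(c-1)P+p$. The domain $\mathcal X$ is a compact convex subset of Euclidean space, with diameter at most $D=\sqrt2F$ and projection $\Pi$.

At each clock, a worker reads a shared table and chooses a *view* $x_t\in\mathcal X$. It then receives one subgradient $g_t\in\partial f_t(x_t)$ of a convex loss, and may add increments to table rows. As in [1]:

- A read at clock $c$ contains all increments from clocks at most $c-s-1$.
- A worker knows its own past gradients and writes.
- Any other increment may or may not be visible.

Unlike the SGD rule in [1], our algorithms compute the view from the table and private state. We use the same performance measure, and bound it through its linearization:
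$$R:=\frac1T\sum_tf_t(x_t)-\min_{u\in\mathcal X}\frac1T\sum_tf_t(u)\ \le\ R^{\rm lin}:=\frac1T\max_{u\in\mathcal X}\sum_t\langle g_t,x_t-u\rangle.$$
Let $\bar x_p$ be the average view of worker $p$, and let $\bar x$ be the average of all views. Their disagreement is
$$\Delta:=\Big(\frac1P\sum_p\|\bar x_p-\bar x\|^2\Big)^{1/2}.$$
Throughout, $K=\min\{s+1,C\}$. We cut the clocks into $B=\lceil C/K\rceil$ consecutive *blocks* of length $K$, the last possibly shorter.

### 2.1 An example: linear prediction with uneven features

For the absolute loss $f_t(x)=|\langle a_t,x\rangle-b_t|$, the gradient norm is at most $\|a_t\|$. Suppose the features are independent, with $\Pr(\|a_t\|>z)=z^{-4/3}$ for $z\ge1$. No constant $L$ is then available for (1), and the best serial rate for this tail is $T^{-1/4}$. SplitSSP keeps that rate with $T^{1/3}$ workers and staleness $T^{1/3}$.

## 3 SplitSSP: an Optimal SSP Algorithm

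SplitSSP has a clipping threshold $\tau>0$ and an inverse step size $m>0$. Block $b$ has a common *anchor* $w_b$ and a correction $\lambda_{p,b}$ for each worker. Initially $w_1=w_2\in\mathcal X$ and $\lambda_{p,1}=\lambda_{p,2}=0$.

Within block $b$, worker $p$ numbers its clocks $k=1,2,\dots$ and sets $x_0=w_b$ and $\bar g_0=0$.

- **View.** At clock $k$, use
$$x_k=\Pi\Big(w_b+\frac K{K+1}\Big(x_{k-1}-w_b-\frac{\bar g_{k-1}+\lambda_{p,b}}m\Big)\Big).$$
- **Split.** Write $g_k=\bar g_k+r_k$, where $\bar g_k=g_k\min\{1,\tau/\|g_k\|\}$.
- **Write.** Let $S_{p,b}=\sum_{k\ge1}x_k$. At the block's last clock, add $\sum_kg_k$, $\sum_kr_k$ and $S_{p,b}/P$ to row $b$. Call the totals over all workers $G_b$, $Q_b$ and $\bar S_b$.
- **Read.** At the start of block $b+2$, read row $b$. With $\rho_b=(\sum_{j\le b}\|Q_j\|^2)^{1/2}$ and $M_b=2Pm+\rho_b/D$, set
$$w_{b+2}=\Pi(w_b-G_b/M_b),\qquad \lambda_{p,b+2}=\lambda_{p,b}+\frac m{2K^2}(S_{p,b}-\bar S_b).$$

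Row $b$ is written at clock $bK$ and read at clock $(b+1)K+1$. Reads occur only if $K=s+1$, so every row is complete when read. The views therefore do not depend on the delivery schedule, even an adversarial one. Each worker writes three vectors per block.

## 4 Theoretical Analysis of SplitSSP

Let $(\mathcal F_t)$ be a filtration to which the gradients are adapted, and let $\mathbb E_{t-1}$ denote expectation given $\mathcal F_{t-1}$. The losses may be adaptively chosen. Define
$$\phi(z)=\min\{z^2,z\}=\min\{z,1\}^2+(z-1)_+,\qquad z\ge0.$$

**Tail Condition:** There are $\tau,\Theta>0$ such that, for every $t$,
$$\mathbb E_{t-1}\phi(\|g_t\|/\tau)\le1/K,\qquad \mathbb E_{t-1}\phi(\|g_t\|/\Theta)\le1/T.\tag{2}$$
Our rate is
$$\Psi:=\frac\Theta T+\frac\tau{\sqrt K}\sqrt{\frac PT}.$$

Let $Z\ge0$ satisfy $0<\mathbb EZ<\infty$. We say the gradients are *dominated by $Z$* if $\Pr(\|g_t\|>z\mid\mathcal F_{t-1})\le\Pr(Z>z)$ for all $t,z$. Following Klass [11], define $\kappa(n)$ for real $n\ge1$ as the unique positive solution of
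$$n\,\mathbb E\phi(Z/\kappa(n))=1.$$

**Lemma 1:**

1. Domination by $Z$ implies (2) with $\tau=\kappa(K)$ and $\Theta=\kappa(T)$.
2. If $\mathbb E_{t-1}\|g_t\|^\alpha\le L^\alpha$ for some $\alpha\in[1,2]$, then (2) holds with $\tau=LK^{1/\alpha}$ and $\Theta=LT^{1/\alpha}$.
3. We have $\kappa(n)\le n\,\mathbb EZ$, and $\sqrt\theta\,\kappa(n)\le\kappa(\theta n)\le\theta\,\kappa(n)$ for $\theta\ge1$.

**Proof:** The first claim holds because $\phi$ is increasing. The others follow from $\phi(z)\le z^\alpha$ for $\alpha\in[1,2]$ and $\phi(z)/\theta^2\le\phi(z/\theta)\le\phi(z)/\theta$. $\square$

**Theorem 1 (SplitSSP under SSP):** Assume (2) and fix $\Gamma\ge0$. Run SplitSSP with threshold $\tau$ and $m=D^{-1}\sqrt{C\tau^2/(2K)+K^2\Gamma^2}$. Then
$$\mathbb E\big[R^{\rm lin}+\Gamma\Delta\big]\le5D\Psi+4D\Gamma\frac{KP}T.\tag{3}$$
If $\|g_t\|\le L$ always, then the choice $\tau=L\sqrt K$, $\Gamma=0$ gives $R\le3FL\sqrt{P/T}$ on every run.

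Thus Theorem 1 improves (1) under the hypotheses of (1). Under an $\alpha$-th moment bound alone, it gives
$$\mathbb ER\le5DL\Big(T^{1/\alpha-1}+K^{1/\alpha-1/2}\sqrt{P/T}\Big).\tag{4}$$
The proof is in Appendix A.

Small regret alone does not imply that one model fits all workers' data. The term $\Gamma\Delta$ supplies that conclusion.

**Shard Corollary:** Suppose the losses are independent, and worker $p$ samples from its own distribution, whose mean $f^{(p)}$ is $\Gamma$-Lipschitz. Let $f=\frac1P\sum_pf^{(p)}$. In the setting of Theorem 1, $\mathbb Ef(\bar x)-\min_{\mathcal X}f$ is at most the right side of (3).

**Proof:** Lipschitz continuity and Jensen's inequality give $f(\bar x)\le\frac1T\sum_{p,c}f^{(p)}(x_{p,c})+\Gamma\Delta$. For a minimizer $x^*$ of $f$, convexity gives $f^{(p)}(x_t)-f^{(p)}(x^*)\le\mathbb E_{t-1}\langle g_t,x_t-x^*\rangle$. Sum and apply (3). $\square$

The regret bound can also be attained without knowing the tails.

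**Theorem 2 (No tuning):** There is an SSP algorithm that uses only $\mathcal X,D,s,P,T$, evaluates one subgradient per worker per clock, and satisfies $\mathbb ER^{\rm lin}\le70D\Psi$ for every pair $(\tau,\Theta)$ obeying (2).

Appendix B gives the algorithm and its proof.

## 5 Lower Bounds

The lower bounds allow randomized algorithms, unlimited memory and messages, and access to loss values. They use the legal schedule in which workers run in lockstep and no optional increment is delivered.

**Theorem 3 (Minimax regret):** For every $Z,P,C,s$ and every SSP algorithm, there are oblivious random linear losses on $[-D/2,D/2]$, with gradients dominated by $Z$, such that
$$\mathbb ER\ge\frac D{40}\Big(\frac{\kappa(T)}T+\frac{\kappa(K)}{\sqrt K}\sqrt{\frac PT}\Big).\tag{5}$$
If workers never communicate, one can force $\mathbb ER\ge D\kappa(C)/(40C)$. If views use only feedback at least $s+1$ clocks old, one can force $\mathbb ER\ge\frac D5\,\mathbb EZ\sqrt{KP/T}$.

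By Theorem 2 and Lemma 1, the bracket in (5) is the minimax rate for every $Z$. Bound (4) is also optimal: for $n\in\{K,T\}$, let $Z=Ln^{1/\alpha}$ with probability $1/n$ and $Z=0$ otherwise, so that $\kappa(n)=Ln^{1/\alpha}$.

For the tail in Section 2.1, $\kappa(n)$ has order $n^{3/4}$. Hence no better analysis of either restricted class of algorithms can close the gap in the introduction's table.

**Theorem 4 (Optimization error):** Let $K'=\max\{1,K/\log_2(2P)\}$. For every $Z$ and every SSP algorithm with output $\hat x$, there are a domain of diameter at most $D$ and i.i.d. convex losses with mean $f$, each $Z_t$-Lipschitz with $Z_t\sim Z$, such that
$$\mathbb Ef(\hat x)-\min f\ge\frac D{300}\Big(\frac{\kappa(T)}T+\frac{\kappa(K')}{\sqrt{K'}}\sqrt{\frac PT}\Big).$$
If $P\ge2$ and workers may have different distributions, the term $\mathbb EZ\cdot KP/T$ can be added inside the bracket.

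Lemma 1 gives $\kappa(K)/\sqrt K\le\sqrt{\log_2(2P)}\,\kappa(K')/\sqrt{K'}$. The Shard Corollary, with $\Gamma=\mathbb EZ$, is therefore optimal up to that factor and a constant. Both theorems are proved in Appendix C.

## 6 Related Work and Discussion

The analysis in [1] builds on delayed online learning [2, 3]. Later bounds adapt to observed delays and gradients [4, 5, 6]. The closest is that of Hsieh et al. [5], which charges each gradient for the norms of the gradients missing from its view. Under SSP, that charge retains the order $\sqrt{KP/T}$. The bound for isolated workers is noted in [7], and van der Hoeven et al. [8] learn which groups of workers should cooperate. We divide each gradient between local and shared use instead of dividing the workers into groups.

The serial rate $T^{1/\alpha-1}$ goes back to Nemirovski and Yudin [9]; see [10] for online versions. Clipping has been studied for smooth federated and asynchronous problems [22, 23]. For finite variance, the rate in the Shard Corollary is already attained by communication sliding [12]; see also [13]. We claim no new order of convergence for $\alpha=2$. To our knowledge, the exponent $1/\alpha-1/2$, the characterization (5), and its attainment without tuning are new.

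Several ingredients are borrowed. Interleaving learners to absorb delay comes from [3], and pulling workers toward a stale anchor appears in [17]. Our corrections $\lambda_{p,b}$ follow the primal-dual approach of [12]. Accounting separately for a gradient's remainder is related to [18, 19]. Tuning by accumulated gaps follows AdaHedge [20]. Theorem 4 adapts Nemirovski's maximum of linear functions as used in [15], the random-progress argument of [16], and the alternating chain of [14].

Apart from the bounded case, our guarantees hold in expectation. Theorem 2 controls regret but not $\Delta$. The factor $\sqrt{\log 2P}$ for optimization error remains open. We report no experiments.

## References

[1] Q. Ho et al. More effective distributed ML via a stale synchronous parallel parameter server. NIPS, 2013.

[2] J. Langford, A. Smola, M. Zinkevich. Slow learners are fast. NIPS, 2009.

[3] M. Weinberger, E. Ordentlich. On delayed prediction of individual sequences. IEEE Trans. Inf. Theory, 2002.

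[4] H. B. McMahan, M. Streeter. Delay-tolerant algorithms for asynchronous distributed online learning. NIPS, 2014.

[5] Y.-G. Hsieh, F. Iutzeler, J. Malick, P. Mertikopoulos. Multi-agent online optimization with delays: asynchronicity, adaptivity, and optimism. JMLR, 2022.

[6] A. Ryabchenko, I. Attias, D. Roy. A reduction from delayed to immediate feedback for online convex optimization with improved guarantees. arXiv:2602.02634.

[7] N. Cesa-Bianchi, T. Cesari, C. Monteleoni. Cooperative online learning: keeping your neighbors updated. arXiv:1901.08082.

[8] D. van der Hoeven, H. Hadiji, T. van Erven. Distributed online learning for joint regret with communication constraints. arXiv:2102.07521.

[9] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[10] Z. Liu. Online convex optimization with heavy tails: old algorithms, new regrets, and applications. Preprint, 2025.

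[11] M. Klass. Precision bounds for the relative error in the approximation of $E|S_n|$ and extensions. Ann. Probab., 1980.

[12] G. Lan, S. Lee, Y. Zhou. Communication-efficient algorithms for decentralized and stochastic optimization. Math. Program., 2020.

[13] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for non-smooth distributed optimization in networks. NeurIPS, 2018.

[14] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NIPS, 2015.

[15] B. Woodworth, J. Wang, A. Smith, B. McMahan, N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. NeurIPS, 2018.

[16] B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. COLT, 2021.

[17] J. Wang, H. Liang, G. Joshi. Overlap Local-SGD: an algorithmic approach to hide communication delays in distributed SGD. arXiv:2002.09539.

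[18] S. Stich, S. P. Karimireddy. The error-feedback framework. arXiv:1909.05350.

[19] A. Cutkosky. Artificial constraints and hints for unbounded online learning. COLT, 2019.

[20] S. de Rooij, T. van Erven, P. Grünwald, W. Koolen. Follow the leader if you can, hedge if you must. JMLR, 2014.

[21] F. Orabona. A modern introduction to online learning. arXiv:1912.13213.

[22] H. Yang, P. Qiu, J. Liu. Taming fat-tailed noise in federated learning. NeurIPS, 2022.

[23] S. Erickson, M. Johansson. Clipping makes distributed and federated asynchronous SGD robust to stragglers. arXiv:2606.13287.

# Appendix

Put $\beta=\sqrt{C/K}\ge1$, so that $T\Psi=\Theta+P\tau\beta$ and $B\le2\beta^2$. We write $t\in b$ for the steps of all workers in block $b$, and set $y_t=x_t-w_b$ for those steps.

If a $\mu$-strongly convex function $h$ is minimized over $\mathcal X$ at $x$, then
$$h(x)+\tfrac\mu2\|v-x\|^2\le h(v)\qquad(v\in\mathcal X).\tag{6}$$

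## A Proof of Theorem 1

We compare each worker with the next anchor, and that anchor with the final comparator. Two lemmas are needed.

**Lemma 2:** Fix a worker and a block, with anchor $w$ and correction $\lambda$. For its first $n\le K$ clocks and every $v\in\mathcal X$,
$$\sum_{k=1}^n\langle\bar g_k+\lambda,x_k-v\rangle\le m\|v-w\|^2+\sum_{k=1}^n\Big[\frac{\|\bar g_k\|^2}{2m}-\frac m{2K}\|x_k-w\|^2\Big].$$

**Proof:** The view $x_k$ minimizes
$$\langle\bar g_{k-1}+\lambda,x\rangle+\frac m2\|x-x_{k-1}\|^2+\frac m{2K}\|x-w\|^2$$
over $\mathcal X$. Apply (6) with $\mu=m$, and add $\langle\bar g_{k-1},x_{k-1}-x_k\rangle\le\frac{\|\bar g_{k-1}\|^2}{2m}+\frac m2\|x_k-x_{k-1}\|^2$. This gives
$$\begin{aligned}\langle\bar g_{k-1},x_{k-1}-v\rangle+\langle\lambda,x_k-v\rangle\le{}&\frac{\|\bar g_{k-1}\|^2}{2m}+\frac m2\big(\|x_{k-1}-v\|^2-\|x_k-v\|^2\big)\\&+\frac m{2K}\big(\|v-w\|^2-\|x_k-w\|^2\big).\end{aligned}$$
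Sum over $k$, using $x_0=w$ and $\bar g_0=0$. Finally, add $\langle\bar g_n,x_n-v\rangle\le\frac{\|\bar g_n\|^2}{2m}+\frac m2\|x_n-v\|^2$. $\square$

**Lemma 3:** Assume (2). Let $o_t=(\|g_t\|-\tau)_+$ and $H_b=\sum_{t\in b}o_t$. There are martingale differences $\zeta_t$ and variables $e_t\ge0$ with
$$o_t\le\tau/K+\zeta_t+e_t,\qquad\sum_t\mathbb E\zeta_t^2\le\Theta^2,\qquad\sum_t\mathbb Ee_t\le\Theta.$$
Moreover, $\mathbb E(\sum_bH_b^2)^{1/2}\le P\tau\beta+2\Theta$.

**Proof:** Put $a_t=\min\{o_t,\Theta\}$, $e_t=o_t-a_t$ and $\zeta_t=a_t-\mathbb E_{t-1}a_t$. The first three claims follow from (2) and
$$a_t\le\tau\phi(\|g_t\|/\tau),\qquad a_t^2\le\Theta^2\phi(\|g_t\|/\Theta),\qquad e_t\le\Theta\phi(\|g_t\|/\Theta).$$
For the last claim, apply the triangle inequality in $\ell_2$ over blocks. The squared block lengths sum to at most $KC$, so the constant part contributes at most $P\tau\beta$. The martingale part contributes at most $\Theta$ in expectation, by orthogonality and Jensen's inequality. The remaining part is at most $\sum_te_t$. $\square$

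**Back to Theorem 1:** Fix a block and put $d=w_{b+2}-w_b$ and $z_{p,b}=S_{p,b}-\bar S_b$. By induction, $\sum_p\lambda_{p,b}=0$. Summing Lemma 2 over workers with $v=w_{b+2}$ therefore gives
$$\sum_{t\in b}\langle\bar g_t,x_t-w_{b+2}\rangle+\sum_p\langle\lambda_{p,b},z_{p,b}\rangle\le Pm\|d\|^2+\sum_{t\in b}\Big[\frac{\|\bar g_t\|^2}{2m}-\frac m{2K}\|y_t\|^2\Big].\tag{7}$$
The remainders satisfy
$$\sum_{t\in b}\langle r_t,x_t-w_{b+2}\rangle\le\sum_{t\in b}\|r_t\|\|y_t\|+\|Q_b\|\|d\|.\tag{8}$$
By (6), for every $u\in\mathcal X$,
$$\langle G_b,w_{b+2}-u\rangle\le\frac{M_b}2\big(\|w_b-u\|^2-\|w_{b+2}-u\|^2-\|d\|^2\big).\tag{9}$$

If the block has length $n$, then $\sum_p\|z_{p,b}\|^2\le\sum_p\|S_{p,b}-nw_b\|^2\le K\sum_{t\in b}\|y_t\|^2$. Expanding the correction update thus gives, for arbitrary vectors $\lambda_p^*$,
$$\sum_p\langle\lambda_p^*-\lambda_{p,b},z_{p,b}\rangle\le\frac{K^2}m\sum_p\big(\|\lambda_{p,b}-\lambda_p^*\|^2-\|\lambda_{p,b+2}-\lambda_p^*\|^2\big)+\frac m{4K}\sum_{t\in b}\|y_t\|^2.\tag{10}$$

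Add (7)–(10). With $\rho_0=0$, the terms involving $d$ total
$$\|Q_b\|\|d\|-\frac{\rho_b}{2D}\|d\|^2\le\frac{D\|Q_b\|^2}{2\rho_b}\le D(\rho_b-\rho_{b-1}),$$
and they vanish if $\rho_b=0$. Now sum over blocks, telescoping odd and even blocks separately. Since $M_b$ is nondecreasing, the anchor distances contribute at most $M_BD^2=2PmD^2+D\rho_B$.

These inequalities hold on every run, so $u$ and $\lambda_p^*$ may depend on the run. Take the maximizing $u$ and $\lambda_p^*=\Gamma(\bar x_p-\bar x)/\Delta$, or $\lambda_p^*=0$ if $\Delta=0$. As $\sum_bz_{p,b}=C(\bar x_p-\bar x)$, we obtain
$$T(R^{\rm lin}+\Gamma\Delta)\le2PmD^2+\frac{2PK^2\Gamma^2}m+2D\rho_B+\sum_t\Big[\frac{\|\bar g_t\|^2}{2m}+\|r_t\|\|y_t\|-\frac m{4K}\|y_t\|^2\Big].\tag{11}$$

The vector $y_t$ is $\mathcal F_{t-1}$-measurable, and $\mu_t:=\mathbb E_{t-1}\|r_t\|\le\tau/K$. Hence
$$\mu_t\|y_t\|-\frac m{4K}\|y_t\|^2\le\frac{K\mu_t^2}m\le\frac{\tau\mu_t}m.$$
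Because $\|\bar g_t\|^2+\tau\|r_t\|=\tau^2\phi(\|g_t\|/\tau)$, each bracket in (11) has conditional mean at most $\tau^2/(Km)$. Also $\|Q_b\|\le H_b$, so Lemma 3 bounds $\mathbb E\rho_B$. Using $m^2D^2=\tau^2\beta^2/2+K^2\Gamma^2$,
$$\begin{aligned}T\,\mathbb E[R^{\rm lin}+\Gamma\Delta]&\le4PmD^2+2D(P\tau\beta+2\Theta)\\&\le(2\sqrt2+2)DP\tau\beta+4D\Theta+4DPK\Gamma.\end{aligned}$$
This proves (3).

In the bounded case nothing is clipped, and $m=L\sqrt{C/2}/D$. Then (11) gives $TR\le2PmD^2+TL^2/(2m)=3FLP\sqrt C$. $\square$

## B Proof of Theorem 2

We use the standard AdaGrad bound [21]. Projected gradient descent with steps $D/(2\sum_{i\le k}\|g_i\|^2)^{1/2}$, skipping zero gradients, satisfies
$$\sum_k\langle g_k,x_k-v\rangle\le\sqrt2D\Big(\sum_k\|g_k\|^2\Big)^{1/2}\qquad(v\in\mathcal X).$$

**The algorithm.** Odd and even blocks run separate copies. We describe one copy, renumbering its blocks $b=1,2,\dots$. It keeps a budget $A_b$, starting from $A_1=0$, and uses
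$$m_b=\frac{A_b}{4PD^2},\qquad\tau_b=\frac{m_bD}\beta,\qquad\lambda_{p,b}=0.$$
Each worker follows the View and Split rules up to and including the first clock at which its in-block sum of $\phi(\|g_t\|/\tau_b)$ exceeds $\beta$. Call these steps *regular*. It runs a fresh AdaGrad for the rest of the block, or for the whole block if $A_b=0$.

The table collects $G_b$ and $\sum_{t\in b}\langle g_t,x_t\rangle$. Using a common tie-breaking rule, all workers compute
$$w_{b+1}\in\arg\min_{v\in\mathcal X}\big\{\langle G_b,v\rangle+2Pm_b\|v-w_b\|^2\big\},\qquad d_b=w_{b+1}-w_b,$$
$$\delta_b=\sum_{t\in b}\langle g_t,x_t-w_{b+1}\rangle-2Pm_b\|d_b\|^2,\qquad A_{b+1}=\max\{A_b,\delta_1+\dots+\delta_b\}.$$

**Reduction to the budget.** Let $A$ be the final budget. By (6), the linearized regret of block $b$ against $u$ is at most $\delta_b+2Pm_b(\|w_b-u\|^2-\|w_{b+1}-u\|^2)$. Since $m_b$ is nondecreasing, the copy's total is at most $3A/2$. With $W=DT\Psi$, it suffices to show $\mathbb EA\le23W$.

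Let $N_{p,b}$ be the root sum of squared gradient norms of worker $p$ in block $b$. Let $N'_{p,b}$ be the same quantity over its AdaGrad steps. Lemma 2 and the AdaGrad bound give
$$\delta_b\le\sum_{t\in b\ \rm regular}\Big[\frac{\|\bar g_t\|^2}{2m_b}-\frac{m_b}{2K}\|y_t\|^2+\langle r_t,x_t-w_{b+1}\rangle\Big]-Pm_b\|d_b\|^2+\sqrt2D\sum_pN'_{p,b}.\tag{12}$$
Call block $b$ *early* if $A_b<4W$, and *late* otherwise. The early blocks form an initial segment.

**Early blocks.** Since $1/m_b\le D/\tau_b$, each bracket in (12) is at most $D\tau_b\phi(\|g_t\|/\tau_b)$. A worker's regular steps before its last one thus contribute at most $D\tau_b\beta=m_bD^2$. The last contributes at most $DN_{p,b}$. Therefore
$$\delta_b\le A_b/4+3D\sum_pN_{p,b},$$
which also holds when $A_b=0$. As $\delta_1+\dots+\delta_{b-1}\le A_b$, every partial sum ending at an early block is at most $5W+3D\max_b\sum_pN_{p,b}$.

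Split each gradient norm at $\tau$ and apply Cauchy–Schwarz:
$$\max_b\sum_pN_{p,b}\le\Big(P\sum_t\min\{\|g_t\|,\tau\}^2\Big)^{1/2}+\Big(\sum_bH_b^2\Big)^{1/2}.$$
By (2) and Lemma 3, the right side has mean at most $2W/D$. Early blocks therefore contribute at most $11W$ to $\mathbb EA$.

**Late blocks.** Here $\tau_b\ge\tau$ and $Pm_b\ge W/D^2$. In particular, $\langle r_t,x_t-w_{b+1}\rangle\le o_t(\|y_t\|+\|d_b\|)$. Insert Lemma 3 into (12). We bound the expected largest partial sum of each resulting group of terms.

1. We have
$$\frac{\|\bar g_t\|^2}{2m_b}\le\frac{D\tau}{2\beta}\phi(\|g_t\|/\tau),\qquad\frac\tau K\|y_t\|-\frac{m_b}{2K}\|y_t\|^2\le\frac{D\tau}{2\beta K}.$$
These nonnegative upper bounds have expected total at most $DP\tau\beta\le W$.

2. The terms $e_t\|y_t\|$ have expected total at most $D\Theta$. Whether a step is regular and late is known before it, so the terms $\zeta_t\|y_t\|$ are martingale differences. Doob's $L^2$ inequality bounds their expected largest partial sum by $2D\Theta$. This group contributes at most $3W$.

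3. The terms involving $d_b$ are at most
$$H_b\|d_b\|-Pm_b\|d_b\|^2\le D\sum_{t\in b}e_t+\frac{D^2}{4W}\Big(\sum_{t\in b}(\tau/K+\zeta_t)\Big)^2.$$
Summed over all blocks, the right side has mean at most $D\Theta+\frac{D^2}{4W}(P^2\tau^2\beta^2+\Theta^2)\le2W$.

4. In a late block, (2) and Markov's inequality show that a worker switches to AdaGrad with conditional probability at most $1/\beta$. Given the history at the switch, splitting the remaining norms at $\tau$ shows that $N'_{p,b}$ has mean at most $2\tau$. The total is at most $\sqrt2D\cdot PB\cdot2\tau/\beta\le6W$.

Late blocks contribute at most $12W$, so $\mathbb EA\le23W$. The two copies together give $T\,\mathbb ER^{\rm lin}\le69W$. $\square$

## C Proofs of Theorems 3 and 4

Under the schedule of Section 5, a view depends only on the algorithm's random seed, feedback from earlier blocks, and the worker's own earlier feedback.

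### C.1 Proof of Theorem 3

We construct gradients that look unbiased to each worker but are correlated across workers. Let $\mathbb P_0$ be the law under which $Z_1,Z_2,\dots$ are independent copies of $Z$ and $\omega_1,\omega_2,\dots$ are independent fair signs, independent of the $Z_i$.

**Lemma 4:** Let $n\ge1$ be an integer and $\xi$ a fair sign. One can generate $(Z_i,\omega_i)_{i\le n}$ sequentially so that:

1. each $Z_i\sim Z$ is independent of $\xi$ and the past;
2. the sequence has marginal law $\mathbb P_0$;
3. $\mathbb E[\sum_i\omega_iZ_i\mid\xi]=\xi\,\nu$ for a constant $\nu\ge3\kappa(n)/16$.

**Proof:** Start with $\pi_0=0$. After drawing $Z_i$, set
$$\gamma_i=\tfrac14\min\{Z_i/\kappa(n),1\}\,\mathbf 1\{|\pi_{i-1}|\le1/2\}.$$
Choose $\omega_i=\omega\in\{-1,1\}$ with probability
$$\frac{1+\xi(\pi_{i-1}+\omega\gamma_i)}{2(1+\xi\pi_{i-1})},$$
and put $\pi_i=\pi_{i-1}+\omega_i\gamma_i$. These probabilities are valid because $|\pi_i|\le3/4$ for either choice of sign.

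Their product telescopes. Given $\xi$, the sequence therefore has density $1+\xi\pi_n$ with respect to $\mathbb P_0$. Averaging over $\xi$ proves the second claim. The same density gives the third, with
$$\nu=\mathbb E_0\Big[\pi_n\sum_i\omega_iZ_i\Big]=\sum_i\mathbb E_0[\gamma_iZ_i]=\frac{\kappa(n)}{4n}\sum_i\mathbb P_0(|\pi_{i-1}|\le1/2).$$
Finally, $\mathbb E_0\pi_i^2\le\frac n{16}\mathbb E\phi(Z/\kappa(n))=1/16$. By Chebyshev's inequality, each probability in the sum is at least $3/4$. $\square$

**Back to Theorem 3:** For $f_t(x)=g_tx$,
$$TR=\sum_tg_tx_t+\frac D2\Big|\sum_tg_t\Big|.$$
First use Lemma 4 with $n=T$ and $g_t=\omega_tZ_t$. Then $\mathbb Eg_tx_t=0$, and Jensen's inequality gives $\mathbb ER\ge3D\kappa(T)/(32T)$.

Next, draw an independent fair sign $\xi_b$ for each of the $B_0=\lfloor C/K\rfloor\ge C/(2K)$ full blocks. Given $\xi_b$, the workers receive independent copies of the construction with $n=K$ and $\xi=\xi_b$. Leftover gradients are zero. The first claim of Lemma 4 gives domination by $Z$.

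Each worker's sequence in a block has law $\mathbb P_0$ and is independent of earlier blocks. Hence again $\mathbb Eg_tx_t=0$. The second and fourth moments give $\mathbb E|\sum_b\xi_b|\ge\sqrt{B_0/3}$. Conditioning on the signs $\xi_b$, we get
$$\mathbb ER\ge\frac D{2T}\cdot\frac{3P\kappa(K)}{16}\sqrt{\frac{B_0}3}\ge\frac{3D}{32\sqrt6}\,\frac{\kappa(K)}{\sqrt K}\sqrt{\frac PT}.$$
The larger of the two bounds implies (5), since $\frac{32}3(1+\sqrt6)<40$.

For non-communicating workers, apply (5) with $s=C$. For views that use only old feedback, take $g_t=\xi_bZ_t$ in full blocks. Then $\mathbb Eg_tx_t=0$ and
$$\mathbb ER\ge\frac D{2T}PK\,\mathbb EZ\sqrt{B_0/3}\ge\frac D5\,\mathbb EZ\sqrt{KP/T}.\qquad\square$$

### C.2 Proof of Theorem 4

We give one instance for each term. The output may depend on all feedback.

**The sampling term.** On $[-D/2,D/2]$, let $f_t(x)=\omega_tZ_tx$, where
$$\Pr(\omega_t=\xi\mid Z_t)=\frac{1+\gamma_t}2,\qquad\gamma_t=\tfrac14\min\{Z_t/\kappa(T),1\}.$$
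Then $f(x)=\xi x\,\kappa(T)/(4T)$. The density $\prod_t(1+\xi\omega_t\gamma_t)$ has $\mathbb P_0$-variance at most $e^{1/16}-1<1/9$. Thus $|\mathbb E_\xi\hat x-\mathbb E_0\hat x|\le D/6$. Averaged over the two signs $\xi$, the error is at least $D\kappa(T)/(12T)$.

**Hidden directions.** The other two instances use a finite product of centered balls in $\mathbb R^d$ as their domain. For each factor $x^i$, draw an independent uniform unit vector $v_i$ and set $\ell_i(x)=\langle v_i,x^i\rangle$. The oracle returns the value and the least-norm subgradient.

We first run the algorithm on truncated losses, specified below. Conditional on the $Z_t$ and the algorithm's seed, each view and the output will depend only on a fixed set of the $v_i$. Call the other indices *hidden* for that point.

For a hidden index, $\mathbb E\ell_i(x)^2\le D^2/d$. Fix positive tolerances $\varepsilon_i$ and take $d$ large. By Chebyshev's inequality and a union bound, with probability at least $3/4$, all views and the output satisfy $|\ell_i(x)|<\varepsilon_i$ at all their hidden indices.

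On this event, each true loss will agree with its truncation near the queried view. By induction, the true and truncated runs then coincide. Averaging finally yields one fixed choice of the $v_i$.

**The staleness term.** Put $U=\min\{Z/\kappa(K'),1\}$. Say that $Z$ has class $j\ge0$ if $2^{-j-1}<U\le2^{-j}$. Let $q_j$ be the probability of class $j$, and $\mu_j=\mathbb E[Z\mathbf 1\{\text{class }j\}]$. The definition of $\kappa$ gives
$$\sum_j2^{-j}\mu_j\ge\mathbb E[ZU]=\frac{\kappa(K')}{K'},\qquad\sum_j4^{-j}q_j\le4\,\mathbb EU^2\le\frac4{K'}.$$
Keep finitely many classes, enough for the first sum to be at least $\kappa(K')/(2K')$. For each kept class, set
$$N_j=\lceil6C(q_j+1/K')\rceil,\qquad a_j=2^{-j}\frac D{13}\sqrt{K'/C},\qquad\varepsilon_j=\frac{a_j}{6N_j}.$$
Give class $j$ its own $N_j$ balls of radius $a_j$. Since $N_j\le7C(q_j+1/K')$, we have $\sum_j4^{-j}N_j\le38C/K'$, so the diameter is at most $D$.

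Define the 1-Lipschitz function
$$h_j(x)=\max_{1\le i\le N_j}\{\ell_{j,i}(x)-2i\varepsilon_j\}.$$
Let $f_t=Z_th_j$ if $Z_t$ has kept class $j$, and $f_t=0$ otherwise. Then $f=\sum_j\mu_jh_j$.

Let $n_{p,b,j}$ count the class-$j$ draws of worker $p$ in block $b$. At a step in block $b$, define $k_j$ as $\sum_{b'<b}\max_pn_{p,b',j}$ plus the worker's earlier class-$j$ draws in this block. Truncate the maximum in $h_j$ to $i\le k_j+1$. By induction, all indices $i>k_j$ are hidden for that view. On the event above, term $k_j+1$ strictly exceeds every omitted term, which gives the required local agreement.

For the output, indices above $k_j^{\rm end}=\sum_b\max_pn_{p,b,j}$ are hidden. The inequality $\mathbb E\,2^{\max_pn_{p,b,j}}\le P(1+q_j)^K$ gives
$$\mathbb E\max_pn_{p,b,j}\le\min\{K,\ \log_2P+\tfrac32Kq_j\}\le K(1/K'+\tfrac32q_j).$$
Thus $\mathbb Ek_j^{\rm end}\le N_j/2$. With probability at least $1/4$, the event above holds and $k_j^{\rm end}<N_j$. In that case
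$$h_j(\hat x)\ge-(2N_j+1)\varepsilon_j\ge-a_j/2,\qquad\text{while }\min h_j\le-a_j.$$
The functions $h_j$ use separate factors of the domain, so their nonnegative errors add:
$$\mathbb Ef(\hat x)-\min f\ge\frac18\sum_j\mu_ja_j\ge\frac D{208}\,\frac{\kappa(K')}{\sqrt{K'}}\sqrt{\frac PT}.$$

**The partition term.** Use $N=2B$ balls of radius $a=D/(2\sqrt N)$. Put $\varepsilon=a/(6N)$ and $\ell_0\equiv a$. Worker $p$ receives
$$f_t(x)=\frac{Z_t}{\sqrt N}\sum_{\substack{1\le i\le N\\ i\equiv p\ ({\rm mod}\ 2)}}\big(\ell_{i-1}(x)-\ell_i(x)-2\varepsilon\big)_+.$$
The $N/2$ summands use disjoint factors, so $f_t$ is $Z_t$-Lipschitz. Taking $x^i=av_i$ shows that $\min f=0$.

In block $b$, keep only the summands with $i\le b$. If $p\equiv b\pmod2$, indices above $b$ are hidden, and the omitted summands have $i\ge b+2$. Otherwise, indices above $b-1$ are hidden, and the omitted summands have $i\ge b+1$. In both cases the omitted summands involve only hidden indices, so they vanish near the view.

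Index $N$ is hidden for the output, and each parity holds at least a third of the workers. With probability at least $3/4$, telescoping gives
$$f(\hat x)\ge\frac{\mathbb EZ}{3\sqrt N}\big(a-(2N+1)\varepsilon\big)\ge\frac{D\,\mathbb EZ}{12N}.$$
Since $N\le4C/K$, the expected error is at least $D\,\mathbb EZ\cdot KP/(64T)$.

Choose the applicable instance with the largest bound. Since $12+208+64<300$, Theorem 4 follows. $\square$
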